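# Preferences Can Make Explanations Exponentially Deep in Abstract Argumentation for Case-Based Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Abstract Argumentation for Case-Based Reasoning* (AA-CBR) explains its predictions by disputes between past cases. With $n$ features, these disputes have depth at most $n+1$, however large the casebase. We determine how much of this guarantee survives in the preference-based model AA-CBR-$\mathcal P$, for regular frameworks, coherent casebases, and preorders that compare disjoint sets of features or stages. When the preferred cases agree, linear depth still suffices. With just two preferred cases in disagreement, it can fail completely. We give a casebase of size $\Theta(2^n)$ on which both models compute the same classifier and AA-CBR never needs depth above two, yet AA-CBR-$\mathcal P$ needs depth $2^{n-2}-1$ and a tree of doubly exponential size. We then find the worst-case depth of every preference ordering up to an absolute constant factor. Finally, for unboundedly many preorders on two features each, we show that no public debate of length polynomial in $n$, before a deterministic polynomial-time judge, can verify all predictions unless PSPACE = EXPTIME.

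## 1 Introduction

*Abstract argumentation* (Dung 1995) decides which arguments survive a collection of attacks. *Abstract Argumentation for Case-Based Reasoning* (AA-CBR) (Čyras, Satoh, and Toni 2016a) turns it into a classifier by letting past cases attack less specific cases of the opposite outcome. A prediction can then be explained by a *dispute tree*, in which the winning side answers every objection (Čyras, Satoh, and Toni 2016b; Čyras et al. 2019). Each case cited adds a feature, so the number of features limits the length of the dispute.

Gould et al. (2024) introduced AA-CBR-$\mathcal P$, which compares cases by a ranked sequence of preorders. Their main guarantee is that if the *preferred cases* agree on an outcome, then that outcome is predicted. They also show that preferences multiply the running-time bound only by the number of preorders, and they put the model forward as an interpretable classifier for clinical use.

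However, neither result says how long an explanation must be. We ask how far the preferred-case guarantee can be strengthened in this direction. For regular frameworks over features and stages, with coherent casebases, we contribute the following:

- An example in which preferences change no prediction, but raise the depth of an explanation from one to $2^{n-2}-1$ and make its size doubly exponential. Both growth rates are the largest possible (Theorem 1).
- A strengthening of the preferred-case theorem: when preferred cases agree, there is an explanation of linear depth (Theorem 2).
- Upper and lower bounds on the worst-case depth of every preference ordering, matching up to an absolute constant (Theorem 3).
- A proof that changing the format of the debate does not help, unless PSPACE = EXPTIME, when arbitrarily many preorders are allowed (Theorems 4 and 5).

Our bounds are measured in features and stages. The exponential examples use exponentially many cases, as they must: the point is that disputes can now grow in proportion to the data.

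Section 2 gives the preliminaries and Section 3 the motivating example. Section 4 bounds the depth of disputes, and Section 5 considers general debates. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Abstract Argumentation

An *argumentation framework* (AF) is a directed graph whose nodes are arguments and whose edges are attacks. All our AFs are finite and acyclic. The *grounded extension* is then the unique set that contains an argument exactly when it contains none of its attackers (Dung 1995). Its members are *accepted*, and all other arguments are *rejected*.

### 2.2 Preference-Based AA-CBR

We use the two kinds of preorder that Gould et al. (2024) use in their examples and experiments.

**Definition 1 (Tiers).** Characterisations form a product $X=X_1\times\dots\times X_m$. Each *tier* $X_i$ has a *length* $\ell_i\ge1$. It is either a *feature tier*, consisting of the subsets of its own $\ell_i$ features under inclusion, or a *stage tier* $0<1<\dots<\ell_i$. The $i$th preorder of $\mathcal P$ compares $i$th components. A tier is *wide* if it is a feature tier with $\ell_i\ge2$. We put $\ell=\sum_i\ell_i$, and write $n$ for $\ell$ when all tiers are feature tiers.

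Two partial orders on $X$ matter:

- $x\le x'$ ($x'$ *dominates* $x$) if $x_i\le x'_i$ for all $i$;
- $x\prec x'$ if $x\neq x'$ and $x_i<x'_i$ in the first tier where they differ.

Note that $x<x'$ implies $x\prec x'$. Also, if $x\preceq x'\preceq x''$ and $x,x''$ agree on the first $i$ tiers, then so does $x'$.

A *casebase* $D$ is a set of cases, each a characterisation with an outcome in $\{+,-\}$. We include in $D$ the *default case*, whose characterisation is the least element $\bot$. Throughout, $D$ is *coherent*: no characterisation has two outcomes. We therefore identify cases with their characterisations.

**Definition 2 (Adapted from Gould et al. 2024).** A case $\alpha$ *potentially attacks* $\beta$ *on tier $i$* if their outcomes differ, they agree before tier $i$, and $\alpha_i>\beta_i$. It then *attacks* $\beta$ unless some case $\gamma\le\alpha$ satisfies one of the *concision* conditions:

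- (a) $\gamma$ potentially attacks $\beta$ on tier $i$, and $\alpha_l>\gamma_l$ for some $l\ge i$;
- (b) $\gamma$ potentially attacks $\beta$ on some tier $l>i$.

A case is *relevant* to a new case $N$ if $x_N$ dominates it. In the *regular* AF, $N$ attacks all other cases. The prediction is the default's outcome if the default is accepted, and the opposite outcome otherwise.

With one feature tier this is ordinary AA-CBR. Attacks have a simple description.

**Lemma 1.** Let $U(\beta)$ be the set of cases $\gamma\succ\beta$ whose outcome differs from that of $\beta$. The cases attacking $\beta$ are the $\le$-minimal elements of $U(\beta)$. In particular, every member of $U(\beta)$ dominates an attacker of $\beta$.

*Nearest* cases are the $\le$-maximal relevant cases, and *preferred* cases are the $\prec$-maximal nearest cases. Every relevant case is dominated by a nearest one, so the preferred cases are exactly the $\prec$-maximal relevant cases.

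### 2.3 Arbitrated Dispute Trees

**Definition 3 (Adapted from Čyras et al. 2019).** An *arbitrated dispute tree* (ADT) has nodes labelled by arguments and marked W (winning) or L (losing). Its root is the default case. A W-node has one L-child for each of its attackers. An L-node has exactly one child, a W-node labelled by one of its attackers.

By induction from the leaves, W-nodes are accepted and L-nodes are rejected. Conversely, choosing an accepted attacker for each rejected argument gives an ADT. The *depth* of a tree counts the edges on a longest branch, and its *size* counts nodes. We write $\mathrm{dep}(D,N)$ for the least depth of an ADT.

In AA-CBR with $n$ features, a branch is a strictly increasing chain of sets, possibly followed by $N$. Such a chain is determined by the step, if any, at which each feature enters. Hence every ADT has depth at most $n+1$ and size at most $2(n+1)^n$.

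## 3 Motivations

**Example 1.** Patients are described by three risk indicators $f_1,f_2,f_3$ and two test results $a,b$. A clinician ranks these in four tiers, $\{f_1\},\{f_2\},\{f_3\},\{a,b\}$. We write a set of indicators as a binary number, with $f_1$ as the leading bit. For each nonzero $t$, the casebase has a patient $(t,a)$ with outcome $+$ and a patient $(t,b)$ with outcome $-$. The default outcome is $-$, and the new patient has all five features.

AA-CBR predicts $+$ because the unattacked case $(001,a)$ attacks the default. AA-CBR-$\mathcal P$ also predicts $+$, but its only ADT contains the branch

$$\bot\leftarrow(001,a)\leftarrow(010,b)\leftarrow(011,a)\leftarrow(100,b)\leftarrow(101,a)\leftarrow(110,b)\leftarrow(111,a).$$

The winner cannot open with $(111,a)$, since concision blocks that attack. Opening with $(100,a)$ loses to $(101,b)$. The dispute is forced to count in binary.

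In general, let $D_n$ be this casebase with $n-2$ indicators, each in its own tier, followed by the tier $\{a,b\}$.

**Theorem 1.** Let $n\ge5$.

1. On $D_n$, AA-CBR and AA-CBR-$\mathcal P$ make the same prediction for all $2^n$ new cases.
2. In AA-CBR, each of these predictions has an ADT of depth at most $2$ and size less than $2n$.
3. In AA-CBR-$\mathcal P$, the new case with all features has exactly two preferred cases and a unique ADT. This tree has depth $2^{n-2}-1=(|D_n|-1)/2$ and size at least $2^{2^{n-5}}$.

Conversely, with $n$ features and any ordering, every ADT has depth at most $2^n$ and size at most $2^{2^n}$.

One might blame the long chains of the lexicographic order. The next section shows that these alone are harmless.

## 4 Preferred Cases and the Depth of Disputes

**Theorem 2.** If all preferred cases for $N$ have the same outcome, then $\mathrm{dep}(D,N)\le2\ell+2$.

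Intuitively, the winner always answers with a lexicographically maximal accepted attacker. Any case that the winner cites later must have been blocked by concision at this point, so it dominates a smaller case. These smaller cases form a $\le$-chain, which has at most $\ell$ steps.

**Example 2.** Take $n$ tiers of one feature each, and read characterisations as integers. There is always a single preferred case. If every odd integer is a $+$ case and every even integer a $-$ case, the AF has a path through all $2^n$ cases. Nevertheless, Theorem 2 gives an ADT of depth at most $2n+2$.

The factor $2$ is necessary. Take the $+$ cases $2^k-1$ for $1\le k\le n$, the $-$ cases $2^k$ for $1\le k<n$, and default outcome $-$. For the new case with all features, each $-$ case is attacked only by the next $+$ case, and each $+$ case but the last is attacked by the next $-$ case. The depth is $2n-1$.

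We now drop the assumption of agreement.

**Definition 4 (Span).** Let $j$ be the index of the last wide tier of $\mathcal P$, with $j=0$ if there is none. The *span* of $\mathcal P$ is

$$\Lambda=\lambda\prod_{i\le j}(\ell_i+1),\qquad\text{where }\lambda=1+\sum_{i>j}\ell_i .$$

**Theorem 3.** For every ordering $\mathcal P$ of feature and stage tiers,

$$\frac{\Lambda}{12}\;\le\;\max_{D,N}\ \mathrm{dep}(D,N)\;\le\;2\Lambda+1 .$$

The lower bound has a witness with at most two preferred cases and $|D|\le2\,\mathrm{dep}(D,N)+1$.

Thus tier lengths multiply up to the last wide tier, and add after it. For the three-tier model of Gould et al. (2024), which has two wide tiers followed by stages, the worst-case depth is $\Theta(\ell_1\ell_2\ell_3)$. The position of a single wide tier can be decisive. The ordering of Theorem 1 has span $3\cdot2^{n-2}$, and moving $\{a,b\}$ to the front reduces this to $3(n-1)$.

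## 5 Debates Beyond Dispute Trees

The dispute in Example 1 is long, but its result is easy to foresee. Could a different style of debate always cut such disputes short? In this section all tiers are feature tiers. We view $D$ as a table with $2^n$ entries, each being $+$, $-$ or "absent".

**Definition 5 (Debate Protocol).** A *debate protocol* for a class of orderings consists of a polynomial $p$ and a deterministic polynomial-time *judge*. Given $\mathcal P$ and $N$, advocates of $+$ and $-$ alternately announce $p(n)$ bits in public. The judge reads $\mathcal P$, $N$ and the transcript, may look up entries of $D$, and outputs an outcome. For every coherent $D$, the advocate of the predicted outcome must be able to force that output.

The messages need not be cases, and may refer to any computation.

**Proposition 1.** Every class of orderings whose span is polynomially bounded in $n$ has a debate protocol. Its prediction problem is in PSPACE when the table of $D$ is given by a Boolean circuit.

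This covers AA-CBR, any fixed number of tiers, and any number of one-feature tiers. With two features per tier, however, disputes can carry out exponentially long computations.

**Definition 6 (Layered Circuit).** A *$(w,d)$-circuit*, for $w,d\ge1$, has gates $(t,c)$ with $0\le t\le T=2^d-1$ and $c\in\{0,1\}^w$. For $t<T$, gate $(t,c)$ has a set $I(t,c)\subseteq\{0,1\}^w$ of inputs. Its value $z(t,c)$ is $1$ if $z(t+1,c')=0$ for all $c'\in I(t,c)$, and $0$ otherwise. Gates with $t=T$ have value $1$. We require every layer to contain a gate without inputs. The output is $z(0,0^w)$.

**Theorem 4.** For every $(w,d)$-circuit there is a coherent casebase over $(w+1)(d+1)+1$ tiers, of two features each, that predicts $+$ for the new case with all features exactly when the circuit outputs $1$. Each entry of its table is computable in time polynomial in $w+d$, with at most one query of the form "$c'\in I(t,c)$?".

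Let polyL be the class of problems decidable in polylogarithmic space.

**Theorem 5.** Consider the class of orderings in which every tier has two features.

1. Prediction is EXPTIME-complete when the table of $D$ is given by a Boolean circuit.
2. The class has a debate protocol if and only if $\mathrm P\subseteq\mathrm{polyL}$. In particular, it has none unless PSPACE = EXPTIME.

The equivalence shows that a complexity assumption cannot be avoided here. Theorems 1–4 need none.

## 6 Related Work and Discussion

The closest work on explanation length is that of Paulino-Passos and Toni (2023). They measure the depth and size of minimal ADTs for AA-CBR on two legal datasets, and find the trees shallower than decision-tree paths. We use the same measures. Minimal depth is also essentially the min-max numbering of strong admissibility (Caminada and Dunne 2019). We know of no earlier worst-case bounds on these measures for AA-CBR-$\mathcal P$.

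Gould et al. (2024, Theorem 3) prove that agreeing preferred cases determine the prediction, extending the nearest-case property (Čyras, Satoh, and Toni 2016a; Paulino-Passos and Toni 2021). The first paragraph of our proof of Theorem 2 is a version of their argument, and the depth bound is our addition. They also show that preferences produce AFs that no single partial order produces from the same cases. Theorem 1 shows a cost of this freedom that is present even when the predictions coincide. Gould, de Olim Gaul, and Toni (2025) address a different side effect of concision, namely cases that never enter the debate.

Definition 5 is alternating polynomial time (Chandra, Kozen, and Stockmeyer 1981), read as a debate in the manner of Irving, Christiano, and Amodei (2018). Brown-Cohen et al. (2026) count only the judge's queries, whereas we also bound the transcript. Debates with private randomness are more powerful (Feige and Kilian 1997), and Theorem 5 does not cover them. The tableau encoding (Ladner 1975) and the bisection argument (Savitch 1970) in Appendix B are standard. The new step is Theorem 4, which makes concision enforce the wiring of a circuit.

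## 7 Conclusion

Agreement among preferred cases guarantees a shallow explanation as well as a prediction. Two disagreeing preferred cases already allow the worst depth that an ordering admits, up to a constant factor. This depth can be read off the ordering before any data is seen, so the span offers a criterion for choosing preferences alongside accuracy.

Our results concern the worst case, and prediction remains polynomial in the size of an explicitly listed casebase. We leave open how deep disputes are on clinical data, and whether short debate protocols exist when only a bounded number of tiers are wide.

## Appendix A: Theorem Proofs

### A.1 Proof of Lemma 1

The potential attackers of $\beta$ are the members of $U(\beta)$. Let $\alpha$ be one, on tier $i$. Any $\gamma$ satisfying (a) or (b) lies in $U(\beta)$ and has $\gamma<\alpha$.

Conversely, let $\gamma\in U(\beta)$ with $\gamma<\alpha$. As $\beta\prec\gamma\prec\alpha$, all three agree before tier $i$. So $\gamma$ potentially attacks $\beta$ on tier $i$ or later, and it is smaller than $\alpha$ on some tier $l\ge i$. Hence (a) or (b) holds. ∎

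Attacks between cases thus follow $\prec$, so the AF is acyclic. Since the relevant cases are closed downwards under $\le$, deleting the irrelevant ones changes neither the attacks between relevant cases nor their acceptance.

### A.2 Proof of Theorem 1

Give the cases $(t,a)$ and $(t,b)$ the *index* $t$, and the default the index $0$.

*AA-CBR.* No $(t,a)$ is comparable under inclusion with any $(t',b)$. The only attacks between cases therefore go from the $n-2$ cases $\{f_i,a\}$ to the default. So $+$ is predicted exactly when the new case contains $a$ and some indicator, and the ADT then has two nodes. Otherwise $N$ answers all $n-2$ attackers, giving depth $2$ and size $2n-3$.

*AA-CBR-$\mathcal P$, all features present.* If $\beta$ has index $t$, then $U(\beta)$ consists of the opposite cases with index greater than $t$. The inclusion-minimal numbers above $t$ are obtained by setting one zero bit of $t$ and clearing all less significant bits. Indeed, every larger number contains one of these, and they are pairwise incomparable.

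If $t$ is odd, all these numbers are even. If $t$ is even, exactly one is odd, namely $t+1$. Hence a case is accepted exactly when its index is odd. The default is rejected and $+$ is predicted. This argument holds for any positive number of indicators.

Each L-node of index $t$ has a unique accepted attacker, of index $t+1$, so the ADT is unique. Each W-node of index $t<2^{n-2}-1$ has a child of index $t+1$. Indices increase along branches, so the depth is exactly $2^{n-2}-1$. The preferred cases are the two with the largest index.

From a node of index $8g+1$, a branch can reach index $8g+4$ either directly or through $8g+2$ and $8g+3$. Making this choice independently for each $0\le g<2^{n-5}$, and otherwise stepping by one, gives $2^{2^{n-5}}$ distinct branches.

*Other new cases.* If the new case lacks $a$ or has no indicator, no $+$ case is relevant and the prediction is $-$. If it has $a$ and an indicator but lacks $b$, the default is the only relevant $-$ case and has a relevant attacker, so the prediction is $+$. If it has $a$, $b$ and an indicator, the relevant cases form the same casebase on the indicators present, and the prediction is $+$. This proves part 1.

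Finally, with $n$ features there are at most $2^n$ arguments other than the default. A branch repeats none of them, and by acyclicity a node is determined by the set of those on its path from the root. This gives the two upper bounds. ∎

### A.3 Proof of Theorem 2

Define a *greedy* ADT as follows. An irrelevant L-node is answered by $N$. A relevant L-node is answered by a $\prec$-maximal one of its accepted attackers, which is necessarily a relevant case. Each branch consists of a $\prec$-increasing sequence of relevant cases, possibly followed by one irrelevant case and $N$. Outcomes alternate, so all W-nodes other than $N$ carry the predicted outcome.

**Lemma 2.** Let $\beta_1,\alpha_1,\dots,\beta_k,\alpha_k$ be consecutive relevant cases down a branch of a greedy ADT, where the $\alpha_i$ are W-nodes. Suppose that every $\gamma\in U(\beta_1)$ with $\gamma\le\alpha_k$ is accepted. Then there are cases $\gamma_1<\dots<\gamma_k=\alpha_k$ such that $\gamma_i$ attacks $\beta_i$.

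*Proof.* Start from $\gamma_k=\alpha_k$, and suppose $\gamma_{i+1}\le\alpha_k$ has been found. Then $\gamma_{i+1}\succ\beta_{i+1}\succ\alpha_i\succ\beta_i$, so $\gamma_{i+1}\in U(\beta_i)\subseteq U(\beta_1)$. By hypothesis it is accepted. As $\alpha_i$ is $\prec$-maximal among the accepted attackers of $\beta_i$, the case $\gamma_{i+1}$ does not attack $\beta_i$. Lemma 1 gives an attacker $\gamma_i<\gamma_{i+1}$ of $\beta_i$. ∎

Let all preferred cases have outcome $y$. We show by downward induction on $\prec$ that a relevant case is accepted exactly when its outcome is $y$. A relevant case $\beta$ of the other outcome lies $\prec$-below a preferred case, which dominates an attacker of $\beta$. This attacker is relevant and has outcome $y$, so it is accepted and $\beta$ is rejected. The attackers of a relevant case of outcome $y$ are irrelevant or of the other outcome, so all are rejected.

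The hypothesis of Lemma 2 therefore holds on every branch. A branch with $k$ relevant L-nodes yields a chain $\bot<\gamma_1<\dots<\gamma_k$, so $k\le\ell$. Besides these $k$ pairs, the branch has at most a winning root, an irrelevant case and $N$. It thus has at most $2\ell+2$ edges. ∎

### A.4 Proof of Theorem 3: Upper Bound

A *block* is the set of relevant cases with given components in the first $j$ tiers. No later tier is wide, so $\prec$ is total on each block.

**Lemma 3.** If $\gamma\prec\alpha$ lie in one block, have the same outcome, and $\alpha$ is accepted, then $\gamma$ is accepted.

*Proof.* Let $\mu$ be the $\prec$-largest accepted case of the block, and $y$ its outcome. It suffices to show, by downward induction, that a case of the block below $\mu$ is accepted exactly when its outcome is $y$.

If $\beta\prec\mu$ has the other outcome, then $\mu$ dominates an attacker $\gamma$ of $\beta$. It is relevant and $\beta\prec\gamma\preceq\mu$, so it lies in the block and is accepted. Thus $\beta$ is rejected.

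If $\gamma\prec\mu$ has outcome $y$, let $\beta$ be a relevant attacker of $\gamma$. If $\beta$ is in the block, it is rejected, either by induction or by the choice of $\mu$. Otherwise $\beta\succ\gamma$ is decided within the first $j$ tiers, so $\beta\in U(\mu)\subseteq U(\gamma)$. Being minimal in $U(\gamma)$, it is minimal in $U(\mu)$. So it attacks $\mu$ and is rejected. Thus $\gamma$ is accepted. ∎

Consider a branch of a greedy ADT. The *rank* of a component is its cardinality or its stage number. Whenever the branch changes block, the vector of ranks of the first $j$ components increases lexicographically. The branch therefore meets at most $\prod_{i\le j}(\ell_i+1)$ blocks, each in one unbroken stretch.

Let $\alpha_0,\beta_1,\alpha_1,\dots,\beta_k,\alpha_k$ run from the first to the last W-node of such a stretch, with $k\ge1$. Any $\gamma\in U(\beta_1)$ with $\gamma\le\alpha_k$ lies in the block, and is accepted by Lemma 3. Lemma 2 gives a chain $\gamma_1<\dots<\gamma_k$ in the block with $\gamma_1\succ\beta_1$. The sum of the ranks after tier $j$ is positive at $\gamma_1$, increases strictly along the chain, and is at most $\lambda-1$. So $k\le\lambda-1$.

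Each block thus contributes at most $\lambda$ W-nodes. Counting $N$, the branch has at most $\Lambda+1$ W-nodes, and hence at most $2\Lambda+1$ edges. ∎

### A.5 Proof of Theorem 3: Lower Bound

Let $x_N$ be the greatest element of $X$, so that every case is relevant.

Suppose first that $j=0$, or that $j=1$ and $\ell_1\le3$. Then $\Lambda\le4(\ell+1)\le8\ell$. A maximal $\le$-chain with alternating outcomes gives an AF that is a path with $\ell$ edges, and this is the required witness.

Otherwise we use the following structure. A *rung* is a quadruple $p,q,p',q'$ in $X_1\times\dots\times X_j$ such that:

- $p,q$ are $\prec$-incomparable, and so are $p',q'$;
- $p<p'$, $q<q'$, $p\prec q'$ and $q\prec p'$.

A *ladder* is a sequence of rungs in which each member of a rung is $\prec$ each member of the next.

*There is a ladder with $R\ge\Lambda/(12\lambda)$ rungs.* Choose a maximal chain in each tier before $j$. Their product is a $\prec$-chain of $K=\prod_{i<j}(\ell_i+1)$ tuples $u$.

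If $\ell_j\ge4$, list the features of tier $j$ as $f_1,f_2,\dots$ and put $S_k=\{f_1,\dots,f_k\}$. For each $u$ and each $0\le g<\lfloor\ell_j/4\rfloor$, take

$$p=(u,S_{4g+1}),\quad q=(u,S_{4g}\cup\{f_{4g+2}\}),\quad p'=(u,S_{4g+3}),\quad q'=(u,S_{4g+2}\cup\{f_{4g+4}\}).$$

This gives $R=K\lfloor\ell_j/4\rfloor\ge K(\ell_j+1)/8$.

If $\ell_j\le3$, then $j\ge2$. Form disjoint pairs $u<u'$ of consecutive tuples that differ only in tier $j-1$. There are $K\lfloor(\ell_{j-1}+1)/2\rfloor/(\ell_{j-1}+1)\ge K/3$ such pairs. For two features $a,b$ of tier $j$, take

$$p=(u,\{a\}),\quad q=(u,\{b\}),\quad p'=(u',\{a\}),\quad q'=(u',\{b\}).$$

This gives $R\ge K(\ell_j+1)/12$.

*The casebase.* Let $\kappa$ be the even number in $\{\lambda-2,\lambda-1\}$. Choose a chain $\tau_0<\dots<\tau_\kappa$ in $X_{j+1}\times\dots\times X_m$, where $\tau_0$ is the empty tuple if $j=m$. Besides the default, each rung contributes:

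- *lower cases* $(p,\tau_0)$ with outcome $+$ and $(q,\tau_0)$ with outcome $-$;
- *upper cases* $(p',\tau_k)$ and $(q',\tau_k)$ for $0\le k\le\kappa$. Their outcomes are $+$ and $-$ respectively for even $k$, and the reverse for odd $k$.

Call an upper case *even* if $k$ is even. Lemma 1 gives four facts, each of which also holds with $p$ and $q$ exchanged.

1. An even case attacks neither the default nor a case of an earlier rung, because it strictly dominates a lower case of its own rung and outcome.
2. Within its rung, $(p',\tau_k)$ is attacked only by $(p',\tau_{k+1})$, or by nothing if $k=\kappa$.
3. The case $(q',\tau_0)$ attacks $(p,\tau_0)$. Indeed, the only smaller $-$ case of the rung is $(q,\tau_0)$, which is not $\succ(p,\tau_0)$. No other even case of the rung attacks $(p,\tau_0)$, since those of outcome $-$ dominate $(q',\tau_0)$.
4. The case $(p',\tau_\kappa)$ is attacked by the lower case of opposite outcome in the next rung, if there is one. Likewise, the default is attacked by a lower case of the first rung.

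By facts 1–3, the default and the even cases do not attack one another, and they attack every other case. So they are exactly the accepted cases. Moreover, each rejected case has a unique accepted attacker.

By facts 2–4, every ADT then has a branch that passes through one lower case and $\kappa+1$ upper cases in every rung. Its length is $R(\kappa+2)\ge R\lambda\ge\Lambda/12$. Finally, $|D|=2R(\kappa+2)+1$, and the preferred cases are $(p',\tau_\kappa)$ and $(q',\tau_\kappa)$ in the last rung. ∎

## Appendix B: Complexity Results

### B.1 Proof of Proposition 1

Starting from the default, the advocate who opposes the current case $\beta$ must cite a relevant $\alpha\in U(\beta)$. The opponent either continues from $\alpha$, or challenges it by citing some $\gamma\in U(\beta)$ with $\gamma<\alpha$. A valid challenge wins, and an invalid or missing citation loses. The judge checks each citation with one look-up.

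By Lemma 1 and Theorem 3, the advocate of the prediction wins in $O(\Lambda)$ moves by following a shallowest ADT. The game can therefore be cut off after that many moves. Depth-first search evaluates any debate protocol in polynomial space when a circuit answers the look-ups. ∎

### B.2 Proof of Theorem 4

*Tiers.* Call the two features of every tier $a$ and $b$. For $c\in\{0,1\}^w$, let $[c]$ be the $w$-tuple with $\{a\}$ where $c$ has $0$, and $\{b\}$ where it has $1$. We arrange the tiers in $d+1$ consecutive *groups* of $w+1$ tiers, followed by one final tier.

In groups $1,\dots,d$ we use the values $0$ (all tiers empty), $\top$ (all tiers full), and

$$c^{a}=([c],\{a\}),\qquad c^{b}=([c],\{b\}),\qquad c^{ab}=([c],\{a,b\}).$$

In group $d+1$ we use the values $0$, $\ 1=(\{a\},\emptyset,\dots,\emptyset)$ and $\bar c=(\{a\},[c])$.

On these values, lexicographic comparison within a group coincides with dominance. We have $0<c^a,c^b<c^{ab}<\top$ and $0<1<\bar c$. The values $c^a$ and $c^b$ are incomparable, as are any two values with different codes $c$. We may thus treat each group as one tier.

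*Points.* The *history values* are $0$ and the $c^{ab}$. A *history* is a tuple $h=(h_1,\dots,h_d)$ of history values. Let $t(h)$ be the binary number whose $i$th most significant bit is $1$ exactly when $h_i\ne0$. Let $c(h)$ be the code in the last nonzero component, or $0^w$ if there is none. Put $z(h)=z(t(h),c(h))$. If $h_i=0$, put

$$h[i,c]=(h_1,\dots,h_{i-1},c^{ab},0,\dots,0).$$

Every history $h$ contributes the *points*

- $\mathrm{root}(h)=(h,0)$ and $\mathrm{gate}(h)=(h,1)$;
- if $t(h)<T$, a *decoy* $(h,\bar c)$ for each $c\notin I(t(h),c(h))$.

Every nonzero history $h=(u,c^{ab},0,\dots,0)$ also contributes

- an *entry* $\mathrm{ent}(h)=(u,c^a,\top,\dots,\top,\bar c)$;
- a *stopper* $\mathrm{stop}(h)=(u,c^b,0,\dots,0,0)$;
- a *keeper* $\mathrm{keep}(h)=(u,c^b,0,\dots,0,1)$.

Using the final tier, each point $x$ gives two cases: $(x,\{a\})$ with outcome $+$, and $(x,\{b\})$ with outcome $-$. The default has outcome $+$. The stated bound on computing table entries is immediate.

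Say that a point $x'$ *attacks* $x$ if it is $\le$-minimal among the points $\succ x$. By Lemma 1, this holds exactly when each case of $x'$ attacks the opposite case of $x$, and there are no other attacks between non-default cases. The two cases of a point therefore have the same status, which we call the status of the point.

The only attacker of the default is the $-$ case of $\mathrm{root}(0,\dots,0)$. So it suffices to prove the following.

**Claim.** The points $\mathrm{gate}(h)$, $\mathrm{ent}(h)$ and $\mathrm{keep}(h)$ are accepted exactly when $z(h)=1$. The point $\mathrm{root}(h)$ is accepted exactly when $z(h)=0$. All decoys and stoppers are rejected.

By acyclicity, we need only check that under this labelling each point is accepted exactly when none of its attackers is.

*Inner and outer attackers.* Let $x$ be a point contributed by $h$. Call a group $i\le d$ *open* for $x$ if $x_i=0$ and $x_1,\dots,x_{i-1}$ are history values. A point $x'\succ x$ is *outer* if it first differs from $x$ in an open group, and *inner* otherwise.

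The value $\top$ occurs only after some $c^a$. So no point first exceeds $x$ in a group where $x$ has a value $c^{ab}$. It follows that inner points agree with $x$ on all open groups, and dominate no outer point. Thus the inner attackers of $x$ are just the minimal inner points.

An outer point first differing in group $i$ has a value $c^a$, $c^b$ or $c^{ab}$ there. In the first case it is $\mathrm{ent}(h[i,c])$. In the other two it dominates $\mathrm{stop}(h[i,c])$, which is also $\succ x$. So every outer attacker is an entry or a stopper. Stoppers are labelled rejected, and for entries we have this test:

> $(\ast)$ For an open group $i$, the point $\mathrm{ent}(h[i,c])$ attacks $x$ unless some point $x'\succ x$ agrees with $x$ on groups $1,\dots,i$ and has last value $0$, $1$ or $\bar c$.

Indeed, any $x'\succ x$ strictly dominated by this entry agrees with $x$ before group $i$. Its $i$th value is $0$, since the value $c^a$ would make it the entry itself. The entry has $\top$ in groups $i+1,\dots,d$, so it dominates such an $x'$ exactly when the last value of $x'$ is at most $\bar c$.

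We now check each kind of point.

1. *Roots.* The inner points above $\mathrm{root}(h)$ are $\mathrm{gate}(h)$ and the decoys of $h$, which dominate it. By $(\ast)$ with $x'=\mathrm{gate}(h)$, no entry attacks. So the root is accepted exactly when the gate is rejected.

2. *Entries and keepers.* Let $h=(u,c^{ab},0,\dots,0)$. The inner points above $\mathrm{ent}(h)$ or $\mathrm{keep}(h)$ are those beginning with $(u,c^{ab})$, and the least of them is $\mathrm{root}(h)$. By $(\ast)$ with $x'=\mathrm{root}(h)$, no entry attacks. So both points are accepted exactly when the root is rejected.

3. *Stoppers.* The minimal inner points above $\mathrm{stop}(h)$ are $\mathrm{keep}(h)$ and $\mathrm{root}(h)$, which are $\le$-incomparable. One of the two is labelled accepted, so the stopper is rejected.

4. *Gates with $t(h)=T$.* No point lies above these, so they are accepted.

5. *Decoys and the remaining gates.* Let $x$ be such a point, and let $i$ be the last group with $h_i=0$. Then $z(h[i,c])=z(t(h)+1,c)$ for every $c$. For each earlier open group, $(\ast)$ with $x'=\mathrm{stop}(h[i,0^w])$ excludes all entries.

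   As $h_{i+1},\dots,h_d$ are nonzero, any $x'\succ x$ agreeing with $x$ on groups $1,\dots,i$ begins with $h$. If $x$ is a decoy, there is no such $x'$. So every $\mathrm{ent}(h[i,c])$ attacks it. One of these is labelled accepted, because layer $t(h)+1$ has a gate without inputs. Hence the decoy is rejected.

   If $x=\mathrm{gate}(h)$, such points $x'$ are exactly the decoys of $h$. By $(\ast)$, $\mathrm{ent}(h[i,c])$ attacks $x$ exactly when $(h,\bar c)$ is absent, that is, when $c\in I(t(h),c(h))$. All other attackers are decoys or stoppers. So $x$ is accepted exactly when all inputs of its gate have value $0$, that is, when $z(h)=1$.

This proves the claim and the theorem. ∎

### B.3 Proof of Theorem 5

Consider a deterministic Turing machine that runs for $S$ steps on a given input. Encode its tableau with one bit for each time, position and possible cell content. Each bit is a monotone function of a bounded number of bits in the previous row, and the first row is constant. A monotone CNF, including a constant one, is computed by two layers of NOR gates.

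After padding with gates that have no inputs, we obtain a $(w,d)$-circuit with $w,d=O(\log S)$ that outputs $1$ exactly when the machine accepts. A query about its wiring needs only arithmetic on $O(\log S)$-bit indices and at most one input symbol. Theorem 4 turns this circuit into a casebase with $n=O(\log^2S)$ features.

*Part 1.* For exponential $S$, the number $n$ is polynomial and table entries are computable in polynomial time. A Boolean circuit for the table can therefore be built in polynomial time, which proves hardness. For membership, write out the table and compute the grounded extension.

*Part 2.* Suppose that a protocol exists, and take any problem in P. On inputs of length $s$, the construction has $n=O(\log^2s)$, and look-ups can be answered in polylogarithmic space. Depth-first search evaluates the debate in space polynomial in $n$. So $\mathrm P\subseteq\mathrm{polyL}$. Padding then gives PSPACE = EXPTIME.

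Conversely, suppose $\mathrm P\subseteq\mathrm{polyL}$. Prediction from the written-out table is in P, so some machine decides it in work space polynomial in $n$. We may assume that it has a unique accepting configuration, which it never leaves.

The advocate of $+$ claims that this configuration is reached in $2^{q(n)}$ steps, for a suitable polynomial $q$. In each of $q(n)$ rounds, that advocate names the middle configuration of the disputed interval, and the opponent chooses which half to dispute. The judge checks the single remaining step, which needs at most one look-up. A true claim can always be defended, and a false claim always leaves a false half. This is a debate protocol. ∎
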